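# Detection Limits for Dynamic Gene Coexpression with Many Targets and Unknown Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coexpression of a transcription factor with its targets may change with quantitative factors such as ancestry, and a poor model for mean expression can imitate such a change. We find the smallest change detectable from $N$ individuals and any number of targets when every gene has an unknown mean function of smoothness $s<P/2$ in $P$ covariates. With $\kappa$ effectively independent targets, the minimax mean squared change has order $(N\sqrt\kappa)^{-\min\{1,\,8s/(4s+P)\}}$ until it reaches an explicit floor that no number of targets can lower. The bounds match up to constants, except for a logarithmic factor at $s=P/4$. The optimal test corrects the bias at each scale only along directions learned from the covariance among the targets. We also prove that sums of pairwise hub–target statistics, however debiased, cannot match it in standardized mean separation. For $s<P/4$ they need $\kappa^2$ targets to do what the new test does with $\kappa$.

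## 1. Introduction

A transcription factor acts on many genes at once. If its activity depends on ancestry, its covariance with each target may shift too little to be seen, while the shifts together are detectable. Following work on liquid association (Li, 2002), Kim and Nicolae (2021) turned this observation into a test of *local connectivity*. They compute a score statistic for each hub–target pair and add these statistics over the targets. They also warn that errors in the mean model leak into the residual covariance and inflate the type I error.

Adding targets averages out noise, but a misfit shared by the targets does not average out. How far, then, can more targets substitute for more individuals when the means are unknown? And is adding pairwise statistics the right way to use them?

We answer both questions without assuming normality, sparsity, or a bound on the number of targets. Having $\kappa$ effectively independent targets is equivalent to multiplying the sample size by $\sqrt\kappa$, until a floor is reached. The part of the limit caused by the unknown means is the same as if the direction of the change in $\mathbb R^K$, where $K$ is the number of targets, were known. For that part, sums of pairwise statistics gain only $\kappa^{1/4}$. The covariances among the targets play no role in the hypothesis, but they reveal the few directions in which the means can cause harm.

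The closest earlier results concern one outcome. Robins et al. (2008, 2009) obtained the rate $N^{-1/2}\vee N^{-4s/(4s+P)}$ for an expected conditional covariance. We use their second-order correction and their idea of hiding an effect behind correlated nuisance functions. Kennedy et al. (2024) and Hou and Li (2026) treat heterogeneous effects. Kotekal and Kundu (2025) give optimal heteroskedasticity tests under a fixed design, and Osom, Shojaie and Hudson (2026) test constancy of a conditional covariance. Moment matching over clusters of design points appears in Shen et al. (2020) and Aronow and Lopatto (2026). Our interpolation-corrected differences and squared partition of unity follow the latter paper.

Without unknown mean functions, high-dimensional mean testing is well understood, and quadratic statistics are rate optimal (Baraud, 2002; Chen and Qin, 2010; Blanchard and Fermanian, 2021). Learning unwanted variation from the expression matrix is the idea behind surrogate variable analysis (Leek and Storey, 2007). To our knowledge, the joint dependence on sample size, smoothness and number of targets has not been determined before, nor has the resulting failure of pairwise aggregation been shown.

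Section 2 states the detection limit and constructs the test. Section 3 gives the barrier for pairwise statistics, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Methods

### 2.1 Model and detection limit

Each of $N$ independent individuals has covariates $X\in[0,1]^P$, hub expression $A\in\mathbb R$ and target expression $Y\in\mathbb R^K$, with

$$A=m_0(X)+u,\qquad Y=m(X)+b(X)u+w. \tag{2.1}$$

Fix $s>0$, $L\ge2$ and $\kappa\in[1,K]$. We assume the following.

1. $X$ has a known density with values in $[1/L,L]$.
2. The means $m_0,\dots,m_K$ lie in the $s$-Hölder ball of radius $L$. That is, their derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.
3. $\operatorname{Var}(u\mid X)=\sigma^2\ge1/L$ is an unknown constant, and $E(e^{tu}\mid X)\le e^{Lt^2/2}$ for all $t$.
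4. For some unknown $\Omega\succeq0$ with $\operatorname{tr}\Omega\le LK$ and $\|\Omega\|\le LK/\kappa$, we have $E(e^{v^Tw}\mid X,u)\le e^{v^T\Omega v/2}$ for all $v$.
5. $b_k(x)=f_k(\alpha_k^Tx)$ and $|b_k|\le L$, where each link $f_k$ is unknown and $1/L\le f_k'\le L$.

The covariance of the hub with target $k$ is $\sigma^2b_k(x)$, which has the single-index form used by Kim and Nicolae. The target errors may be non-Gaussian, and their covariance may change with $X$. Bounded residual eigenvalues correspond to $\kappa=K$.

We test $H_0:\alpha_1=\dots=\alpha_K=0$, with the baseline covariances unknown. The effect size is

$$\Delta^2=\frac1K\sum_{k=1}^K\operatorname{Var}b_k(X).$$

Let $\mathcal R(r)$ be the infimum, over all tests, of the worst type I error plus the worst type II error over $\Delta\ge r$. With $\bar s=\min(s,1)$, define

$$\varepsilon_1^2=\frac1{N\sqrt\kappa},\qquad \varepsilon_2^2=(N\sqrt\kappa)^{-\frac{8s}{4s+P}},\qquad \varepsilon_3^2=N^{-\frac{8s(P+s-\bar s)}{P(P+4s-2\bar s)}},$$

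and let $\varepsilon=\max(\varepsilon_1,\varepsilon_2,\varepsilon_3)$. For $s\le1$ the floor is $\varepsilon_3^2=N^{-8s/(2s+P)}$.

**Proposition 1.** *Let $0<s<P/2$, $s\ne P/4$, and $\gamma\in(0,1)$. There are $c,C,N_0>0$, depending only on $(\gamma,s,P,L)$, such that for all $N\ge N_0$, all $K$ and all $\kappa\in[1,K]$,*

$$\mathcal R(C\varepsilon)\le\gamma,\qquad \mathcal R(c\varepsilon)\ge1-\gamma .$$

*At $s=P/4$ the same holds with $C\varepsilon\log(2\kappa)$ in the first inequality. For $s\ge P/2$ and $\kappa\le N^2$, both inequalities hold with $\varepsilon_1$ in place of $\varepsilon$.*

The upper bound is proved in Appendix A and the lower bound in Appendix B. The lower bound uses only Gaussian errors and linear links. Its terms $\varepsilon_2$ and $\varepsilon_3$ apply even when all targets are known to change by the same amount.

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. Distances between covariate points use the maximum norm. Implied constants never depend on $N$, $K$ or $\kappa$.

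### 2.2 Contrasts for connectivity between two genes

Divide $Y$ by $\sqrt K$, and rescale $m,b,w,\Omega$ accordingly. Draw $N'\sim\text{Poisson}(N/2)$, and accept $H_0$ on the exponentially unlikely event $N'>N$. Otherwise keep each of the first $N'$ individuals with probability $1/\{Lp(X)\}$, where $p$ is the covariate density. Assign them at random to four folds, each with a main and an auxiliary half. We may treat these eight parts as independent Poisson samples with uniform intensity of order $N$.

Let $\delta_0$ be the largest power of $1/2$ not exceeding $N^{-1/P}$, and put $\delta_l=2^{-l}\delta_0$. Dyadic cubes of side $\delta_0$ are called *blocks*. In this construction, polynomials have degree at most $\lceil s\rceil-1$ in each coordinate.

Place in every block, in the same relative position, a tensor grid of $\lceil s\rceil^P$ boxes. Make their relative size a constant so small that interpolation at any one point per box has uniformly bounded Lagrange polynomials. A block is *usable* in a fold if it contains at least two main points and an auxiliary point in each box. These events are independent across blocks and have a common probability of order one.

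In a usable block, choose two main points $X,X'$ at random. Let $\tilde Y$ be the polynomial interpolating the targets at one randomly chosen auxiliary point per box. Define

$$H=\frac{A-A'}{\sqrt2},\qquad Z=\frac{\{Y-\tilde Y(X)\}-\{Y'-\tilde Y(X')\}}{\sqrt2}.$$

The block is *active at level $l$* if $X$ and $X'$ lie in the same dyadic cube of side $\delta_l$. The expected number of active blocks is $M_l=2^{-lP}M_0\asymp N^2\delta_l^P$. Write

$$\hat E_l[F]=M_l^{-1}\sum_{\text{active blocks}}F,\qquad E_l[F]=E\,\hat E_l[F].$$

Under $E_l$, the pair $(X,X')$ has density $\delta_l^{-P}$ on pairs that share a cube of side $\delta_l$.

Let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials on these cubes. Write its kernel as $\delta_l^{-P}h_l(x,x')$, so that $|h_l|\lesssim1$. The kernel is symmetric and integrates to one, and $\Pi_l$ reproduces $\tilde Y$. Expanding the products therefore gives, for any $\varphi$ that is constant on blocks,

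$$E_l[\varphi h_lHZ]=\sigma^2\!\int\varphi b+\int\varphi\,(m_0-\Pi_lm_0)(m-\Pi_lm). \tag{2.2}$$

The last term is $O(\delta_l^{2s})$. Finer levels have less bias but fewer active blocks.

### 2.3 Test for local connectivity

Let $J$ be the smallest $l\ge0$ with $\delta_l^{2s}\le\varepsilon$. Put $h_l^*=h_l-2^Ph_{l+1}$ and $\varphi_p(x)=\operatorname{sign}(x_p-1/2)$. Define

$$v_l=\delta_l^{2\bar s}\delta_0^{2s-2\bar s},\qquad R_l=\lceil 2^{(J-l)(2s+P)}\rceil,\qquad \lambda_l=\min\Big\{1,\ \big[M_l(1/\kappa+v_l/R_l)\big]^{-1/2}\Big\}.$$

1. On fold 1 compute $\hat b=\hat E_J[h_JHZ]/\hat E_J[h_JH^2]$, with $\hat b=0$ if the denominator vanishes. On the other folds replace $Y$ by $Y-\hat bA$.
2. On fold 2, for each $l<J$, compute $\hat G_l=\hat E_l[(h_l^*+\lambda_l)ZZ^T]$. Let $Q_l$ project onto the eigenvectors of its $R_l$ largest eigenvalues, with $Q_l=I$ if $R_l\ge K$.
3. On fold 3 compute, for $p=1,\dots,P$,
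$$\hat\theta_p=\hat E_0[\varphi_ph_0HZ]-\sum_{l<J}Q_l\,\hat E_l[\varphi_ph_l^*HZ]. \tag{2.3}$$
Compute $\hat\theta_p'$ in the same way on fold 4.
4. Reject when $T=\sum_p\hat\theta_p^T\hat\theta_p'$ exceeds a large constant times $\Lambda^2\varepsilon^2$. Here $\Lambda=1+J$ if $s=P/4$, and $\Lambda=1$ otherwise.

The sum in (2.3) removes the bias one scale at a time. Its fine-scale terms are noisy, so they cannot be applied in all $K$ directions. However, the bias at a given scale lies along directions in which the target means vary at that scale. The matrix $\hat G_l$ finds these directions, because $h_l^*$ cancels the unknown error covariance.

## 3. Comparison with Pairwise Statistics

Call a statistic *pairwise* if it has the form $S=\sum_kq_k$, where $q_k$ depends only on the covariates, the hub, target $k$ and a shared independent randomization. This class contains the statistic of Kim and Nicolae. It also contains every version of that statistic with gene-by-gene mean estimation, bias correction or small-sample correction. Put

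$$\varepsilon_{\rm pair}^2=(N\kappa^{1/4})^{-\frac{8s}{4s+P}} .$$

**Proposition 2.** *Let $0<s<P/2$ and $\gamma>0$. There are $c,N_0>0$, depending only on $(\gamma,s,P,L)$, with the following property. If $N\ge N_0$ and $\varepsilon_{\rm pair}\ge\varepsilon$, then every pairwise statistic whose summands have bounded second moments over $H_0$ satisfies*

$$\inf_{\Delta\ge c\varepsilon_{\rm pair}}ES-\sup_{H_0}ES\ \le\ \gamma\,\sup_{H_0}\operatorname{sd}(S).$$

*The infimum is over alternatives under which $ES$ exists.*

The proof is in Appendix C. The criterion is the usual one in low-degree analyses of testing (Kunisky, Wein and Bandeira, 2019). Some such criterion is needed, since a discontinuous sum can encode the whole data set in its digits.

The rejection indicator of the test in Section 2.3 has an arbitrarily large standardized gap once $\Delta$ is a large multiple of $\Lambda\varepsilon$. The two propositions therefore give a polynomial separation, as the following cases show.

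| $(P,s)$ | Minimax $\Delta^2$ | Pairwise barrier | Pairwise sums lose when |
|---|---|---|---|
| $(3,1)$ | $(N\sqrt\kappa)^{-1}\vee N^{-8/5}$ | $(N\kappa^{1/4})^{-8/7}$ | $N^{2/3}\ll\kappa\ll N^{8/5}$ |
| $(10,2)$ | $(N\sqrt\kappa)^{-8/9}\vee N^{-11/10}$ | $(N\kappa^{1/4})^{-8/9}$ | $1\ll\kappa\ll N^{19/20}$ |

With one covariate, Lipschitz means and $\kappa\le N^2$, we have $J=0$, and the optimal test is itself pairwise. The loss appears with rough means or several covariates, such as a set of genotype principal components.

## 4. Discussion

More targets can replace more individuals at a rate of $\sqrt\kappa$ to one, even when every mean function is unknown. The exchange ends at the floor $\varepsilon_3$. Obtaining the full benefit can require the joint variation of the targets, which pairwise aggregation discards.

These results concern rates. The tuning uses $s$, $L$, $\kappa$ and the covariate density, and we do not provide an exactly calibrated critical value. The rate may change if the density is unknown and rough. The model allows the target variances to depend on the covariates, and the lower bound in Proposition 1 uses that freedom. We have not determined the logarithmic factor at $s=P/4$, or the rate when $s\ge P/2$ and $\kappa>N^2$.

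## Appendix A. Analysis of the test statistic

All $O_P$ and $o_P$ terms are uniform over the model, $K$ and $\kappa$. We may assume $s\le P/2$. For larger $s$, use the test for $s=P/2$ with a larger Hölder radius. At $s=P/2$ and $\kappa\le N^2$ we have $\varepsilon=\varepsilon_1$.

### Scales and signal

We first show that

$$\delta_J^{2s}\le\varepsilon,\qquad \frac{1/\kappa+v_J}{M_J}\lesssim\varepsilon^2,\qquad \frac1{M_J}\lesssim\varepsilon. \tag{A.1}$$

The definitions of $\varepsilon_2$ and $\varepsilon_3$ say that

$$N^2\delta^{P+4s}=1/\kappa\ \text{ at }\delta^{2s}=\varepsilon_2,\qquad N^2\delta^{P+4s}\asymp\delta^{2\bar s}\delta_0^{2s-2\bar s}\ \text{ at }\delta^{2s}=\varepsilon_3. \tag{A.2}$$

If $J\ge1$, then $\delta_J^{2s}\asymp\varepsilon$. This gives the second claim, and the third follows from $v_J\ge\delta_J^{2s}$. If $J=0$, use $M_0\asymp N$, $\varepsilon\ge\varepsilon_1$ and $\varepsilon\ge v_0\gtrsim N^{-2s/P}\ge1/N$.

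It follows that $J\lesssim\log N$. At $s=P/2$ we have $J=0$. At $s=P/4$, the bound $\varepsilon\ge\varepsilon_1$ gives $J\lesssim\log(2\kappa)$. Also, $\varepsilon$ and $v_0$ are bounded by a negative power of $N$.

Let $\theta_p=\sigma^2\int\varphi_pb$ and $\bar b=\int b$. Pairing $x$ with its translate by $1/2$ in coordinate $p$ and using condition 5 gives

$$\sum_p|\theta_p|^2\asymp\frac1K\sum_k|\alpha_k|^2\asymp\Delta^2,\qquad \sup_x|b(x)-\bar b|\lesssim\Delta .$$

By (2.2), the numerator of $\hat b$ has mean $\sigma^2\bar b+O(\varepsilon)$. Likewise, its denominator has mean $\sigma^2+O(\varepsilon)$. Both have total variance $O(1/M_J)$, so $|\hat b-\bar b|^2=O_P(\varepsilon)$.

Condition on fold 1, on an event of arbitrarily high probability where $|\hat b-\bar b|^2\lesssim\varepsilon$. The adjusted targets have mean $g=m-\hat bm_0$, which is $s$-Hölder as a vector-valued function. Their slope $b-\hat b$ has squared norm $O(B)$, where $B=\varepsilon+\Delta^2$. The vectors $\theta_p$ are unchanged because $\int\varphi_p=0$.

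### A covariance bound

Write $Z=V+W$, where $W$ is the contribution of the errors $w$. Given the covariates and hub errors, $V$ is fixed, and the vectors $W$ are independent across blocks. They satisfy condition 4 with a constant multiple of $\Omega$. After rescaling, $\operatorname{tr}\Omega\lesssim1$ and $\|\Omega\|\lesssim1/\kappa$.

Subtract the Taylor polynomial of $g$ on a block. The remainder and its interpolant have $\bar s$-Hölder seminorm $O(\delta_0^{s-\bar s})$ there. Hence, on a block active at level $l$,

$$|V|\lesssim\sqrt{v_l}+\sqrt B\sum|u|,$$

where the sum is over the boundedly many chosen individuals. In particular, $\Gamma_l=E_l[VV^T]$ has trace $O(v_l+B)$.

We use three standard inequalities. For independent random vectors $\xi_1,\dots,\xi_n$, put $D=\log(2n)E\max_j|\xi_j|^2$. Symmetrization and the inequality of Rudelson (1999) give

$$E\Big\|\sum_j(\xi_j\xi_j^T-E\xi_j\xi_j^T)\Big\|\lesssim\Big(D\Big\|\sum_jE\xi_j\xi_j^T\Big\|\Big)^{1/2}+D. \tag{A.3}$$

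Next, let $W_1,\dots,W_n$ be independent with $Ee^{x^TW_j}\le e^{x^T\Omega x/2}$, and let $\mathsf V$ be a fixed matrix with columns $V_j$. Then

$$E\Big\|\sum_j(W_jW_j^T-EW_jW_j^T)\Big\|\lesssim\sqrt{n\|\Omega\|\operatorname{tr}\Omega}+\operatorname{tr}\Omega, \tag{A.4}$$

$$E\Big\|\sum_jV_jW_j^T\Big\|\lesssim\|\mathsf V\|\sqrt{\operatorname{tr}\Omega}+\|\mathsf V\|_F\|\Omega\|^{1/2}. \tag{A.5}$$

Inequality (A.4) is Theorem 5.5 of Dirksen (2015), applied to an ellipsoid. Inequality (A.5) is Chevet's inequality combined with Talagrand's comparison theorem (Vershynin, 2018, Sections 8.6–8.7).

**Lemma A.** *Let $h(X,X')$ be a bounded weight, $0<\lambda\le1$ and $l\le J$. There is a random $\eta\ge0$ with*

$$E\sqrt\eta\lesssim(1+\Delta\log^3N)\Big(\frac\lambda\kappa+\frac1{\lambda M_l}\Big)^{1/2}$$

*such that, with probability $1-O(\log^{-2}N)$,*

$$\pm(\hat E_l-E_l)[hZZ^T]\preceq\lambda\Gamma_l+\eta I .$$

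*Proof.* Drop the index $l$. Put $\hat\Gamma=\hat E[VV^T]$ and $\beta=(v+B)\log^6N/(\lambda^2M)$. We treat the three parts of $ZZ^T$ separately.

For $VV^T$, apply (A.3) over the $O(N)$ blocks to $M^{-1/2}(\Gamma+\beta I)^{-1/2}V$, with inactive blocks contributing zero. Do this with each of the weights $h_+$, $h_-$ and $1$. Since $E\max|V|^2\lesssim(v+B)\log N$, each expected deviation is $O(\lambda/\log^2N)$. By Markov's inequality, with the stated probability,

$$\pm(\hat E-E)[hVV^T]\preceq\tfrac\lambda2(\Gamma+\beta I),\qquad \hat\Gamma\preceq2(\Gamma+\beta I).$$

The cross term has mean zero. Let $\xi=\|(\hat\Gamma+I/\kappa)^{-1/2}\hat E[hVW^T]\|$. Applying (A.5) conditionally gives $E\xi\lesssim M^{-1/2}\{1+(E\operatorname{tr}\hat\Gamma)^{1/2}\}\lesssim M^{-1/2}$. For unit $x$,

$$2|x^T\hat E[hVW^T]x|\le\tfrac\lambda4(x^T\hat\Gamma x+1/\kappa)+4\xi^2/\lambda .$$

For $WW^T$, apply (A.4) conditionally with the weights $h_\pm$. The conditional means themselves fluctuate by $O(\|\Omega\|_F/\sqrt M)$ in Frobenius norm. Thus $\eta_W=\|(\hat E-E)[hWW^T]\|$ has mean $O((\kappa M)^{-1/2}+1/M)$, which is $O(\lambda/\kappa+1/(\lambda M))$.

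Take $\eta=\lambda\beta+\lambda/\kappa+4\xi^2/\lambda+\eta_W$. The bound on $E\sqrt\eta$ follows because $(v+\varepsilon)\log^6N\lesssim1$. ∎

### Bias

Fix $p$ and drop it from the notation. Let $d_l=\Pi_{l+1}-\Pi_l$. The kernel $h_l^*$ integrates to zero in either variable, so it removes every term that depends on only one of $X,X'$. The calculation behind (2.2) gives

$$D_l:=E_l[\varphi h_l^*HZ]=\int\varphi\,(d_lm_0)(d_lg),\qquad G_l:=E_l[h_l^*ZZ^T]=\int(d_lg)(d_lg)^T .$$

Hölder smoothness and the Cauchy–Schwarz inequality yield

$$\operatorname{tr}G_l\lesssim\delta_l^{2s},\qquad (x^TD_l)^2\lesssim\delta_l^{2s}\,x^TG_lx. \tag{A.6}$$

Telescoping (2.2), we obtain

$$E(\hat\theta\mid\text{folds }1,2)=\theta+O(\varepsilon)+\sum_{l<J}(I-Q_l)D_l. \tag{A.7}$$

The mean of $\hat G_l$ is $G_l+\lambda_l\Gamma_l+\lambda_lE_l[WW^T]$. By Lemma A, with probability $1-o(1)$, for all $l<J$,

$$G_l-\eta_lI\preceq\hat G_l\preceq G_l+2\lambda_l\Gamma_l+(C\lambda_l/\kappa+\eta_l)I .$$

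The right inequality bounds the $(R_l+1)$st eigenvalue of $\hat G_l$. The left inequality then bounds $G_l$ on the range of $I-Q_l$. With (A.6), this gives

$$|(I-Q_l)D_l|^2\lesssim\delta_l^{2s}\Big\{\frac{\delta_l^{2s}+B}{R_l}+\lambda_l\Big(\frac1\kappa+\frac{v_l}{R_l}\Big)+\eta_l\Big\}. \tag{A.8}$$

The choice of $\lambda_l$ ensures that

$$\lambda_l\Big(\frac1\kappa+\frac{v_l}{R_l}\Big)+\frac1{\lambda_lM_l}\lesssim\frac1{M_l}+\sqrt{\frac{v_l}{R_lM_l}}+\frac1{\sqrt{\kappa M_l}} .$$

Put $t=2^{J-l}$. Then $\delta_l^{2s}\le\varepsilon t^{2s}$, $v_l\le v_Jt^{2s}$, $M_l=M_Jt^P$ and $R_l\asymp t^{2s+P}$. By (A.1),

$$\delta_l^{2s}\Big(\frac{\delta_l^{2s}}{R_l}+\frac1{M_l}+\sqrt{\frac{v_l}{R_lM_l}}\Big)\lesssim\varepsilon^2t^{2s-P},\qquad \frac{\delta_l^{2s}B}{R_l}\lesssim\varepsilon Bt^{-P},$$

and

$$\frac{\delta_l^{2s}}{\sqrt{\kappa M_l}}\lesssim\varepsilon^2\min\{t^{2s-P/2},\ \delta_l^{2s-P/2}\}.$$

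The square roots of the first two bounds are geometrically summable, since $J\ge1$ implies $s<P/2$. So are those of the third, using its first entry if $s<P/4$ and its second if $s>P/4$. At $s=P/4$ they sum to $O(J\varepsilon)$. Taking square roots in (A.8), summing and applying Markov's inequality shows that the bias in (A.7) is

$$O_P(\Lambda\varepsilon)+o_P(1)\Delta. \tag{A.9}$$

### Variance and power

Condition on folds 1 and 2. Independence across blocks bounds the covariance of each level-$l$ average in (2.3) by

$$\frac C{M_l}E_l[H^2ZZ^T]\preceq\frac C{M_l}\big(\Omega+E_l[H^2VV^T]\big).$$

The last matrix has trace $O(v_l+B)$. The first term of (2.3) therefore has a covariance of Frobenius norm

$$O\big((\kappa^{-1/2}+v_0+B)/M_0\big)=O(\varepsilon B).$$

The $l$th correction is projected onto at most $R_l$ dimensions. Its covariance has Frobenius norm at most a constant times

$$\frac{\sqrt{R_l}/\kappa+v_l+B}{M_l}\lesssim\varepsilon^2t^{s-P/2}+\varepsilon^2t^{2s-P}+\varepsilon Bt^{-P}.$$

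For a random vector $\xi$, the quantity $\|\operatorname{Cov}\xi\|_F^{1/2}$ is the Schatten 4-norm of the map $x\mapsto x^T(\xi-E\xi)$ into $L^2$. It thus satisfies the triangle inequality, whatever the dependence between levels. Summing gives $\|\operatorname{Cov}\hat\theta\|_F\lesssim\varepsilon B=\varepsilon^2+\varepsilon\Delta^2$.

If independent vectors have common mean $\mu$ and covariance $\Sigma$, their inner product has mean $|\mu|^2$ and variance $\|\Sigma\|_F^2+2\mu^T\Sigma\mu$. Combining this with (A.9),

$$T=\sum_p|\theta_p|^2+O_P(\Lambda^2\varepsilon^2+\Lambda\varepsilon\Delta)+o_P(1)\Delta^2 .$$

Under $H_0$ this is $O_P(\Lambda^2\varepsilon^2)$, which fixes the rejection threshold. When $\Delta$ is a large enough multiple of $\Lambda\varepsilon$, the leading term is of order $\Delta^2$ and $T$ exceeds the threshold with the required probability. This proves the upper bounds in Proposition 1. ∎

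## Appendix B. Derivation of the lower bound

We return to the unscaled model. Split the targets into $\lceil\kappa\rceil$ nearly equal groups, and make the targets within each group identical. Independent errors of variance at most one across groups satisfy condition 4. It therefore suffices, here and in Appendix C, to take $K=\kappa$ with independent Gaussian errors.

Let $u$ be standard normal. Write $z(x)$ for the first coordinate of $x$, and $z_i=z(X_i)$. In this appendix $w\sim N(0,I)$.

### The term $\varepsilon_1$

Set all means to zero. Compare $b=0$ with $b_k=e_kt\,z$, where the $e_k$ are independent signs. Given the covariates and the hub, the chi-square divergence of the mixture is

$$\cosh\Big(t^2\sum_iz_i^2u_i^2\Big)^K-1\le\exp\Big\{\tfrac12Kt^4\Big(\sum_iu_i^2\Big)^2\Big\}-1 .$$

Since $\sum u_i^2\le2N$ with probability tending to one, the total variation distance is small when $t$ is a small multiple of $\varepsilon_1$. This holds for every $s$. From now on $s<P/2$.

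### Bounded priors with prescribed moments

Put $R=\lceil3P/s\rceil+4$. Let $\pi_0$ and $\varpi_0$ be the uniform densities on $[-1,1]^2$ and $[-1,1]$. Define polynomials $\pi_t(\xi,\eta)$ and $\varpi_t(\chi)$, of degree at most $R$ in each variable, by requiring

$$\int q\,\pi_t=\int(e^{-t\partial_\xi\partial_\eta}q)\,\pi_0,\qquad \int q\,\varpi_t=\int(e^{-t^2\partial_\chi^2/2}q)\,\varpi_0 \tag{B.1}$$

for all polynomials $q$ of those degrees. For $|t|\le t_0$, with $t_0\le1/2$ a small constant, they are densities bounded away from zero.

Both marginals of $\pi_t$ are uniform, because they are polynomials of degree at most $R$ with the uniform moments. Also $\varpi_t$ has mean zero. Integration by parts therefore gives bounded functions $F_t,\tilde F_t$ such that, for every smooth $q$,

$$\int q\,\partial_t\pi_t=\int F_t\,\partial_\xi\partial_\eta q,\qquad \int q\,\partial_t\varpi_t=\int\tilde F_t\,\partial_\chi^2q .$$

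Differentiating (B.1) shows two orthogonality relations:

- $F_t+\pi_t$ is orthogonal to polynomials of total degree at most $R-1$.
- $\tilde F_t+t\varpi_t$ is orthogonal to polynomials of degree at most $R-2$.

### The path of models

Fix a smooth $\psi$ supported in $(-1,1)^P$, positive on $[-1/2,1/2]^P$, with $\sum_{j\in\mathbb Z^P}\psi(x-j)^2=1$. Redefine $\delta_0\asymp N^{-1/P}$ by $NL(4\delta_0)^P=1/4$. For $\delta\le\delta_0/2$, put $\psi_j(x)=\psi(x/\delta-j)$ and $a=c_1\delta^s$, where $c_1$ is a small constant.

At time $t\in[0,t_0]$, draw independent $(\xi_j,\eta_j)\sim\pi_t$ and $\chi_j\sim\varpi_t$, and call this collection $\omega$. For every target $k$, set

$$m_0=a\sum_j\psi_j\xi_j,\qquad m_k=z\sum_j\psi_j(a\eta_j+a^2\chi_j)+\nu,\qquad b_k=ta^2z .$$

The field $\nu$ is independent of $\omega$ and will act as additional noise. To define it, fix $s_+\in(s,P/2)$ and put

$$\tau(\rho)=\delta_0^s(\rho/\delta_0)^{s_+}+\delta^s\min\{(\rho/\delta)^{s_+},(\rho/\delta)^{s/2}\},$$

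$$\nu(x)=c_1\sum_{\rho=\delta_0,\delta_0/2,\dots}\tau(\rho)\sum_j\psi(x/\rho-j)\{\zeta_{\rho j0}+\zeta_{\rho j}^T(x/\rho-j)\}.$$

All scalar coefficients $\zeta$ are independent, with density proportional to $(1-\zeta^2)^{4R+8}$ on $[-1,1]$. Since $\sum_\rho\tau(\rho)/\rho^s\lesssim1$, all means satisfy condition 2 when $c_1$ is small. Time zero belongs to $H_0$, and time $t_0$ has $\Delta\asymp\delta^{2s}$.

The average of the targets, together with $(X,A)$, is sufficient. We thus have one outcome with Gaussian noise of variance $1/K$.

**Lemma B.** *Let $v=\delta^{2\bar s}\delta_0^{2s-2\bar s}$. The squared Hellinger distance between the $N$-sample mixtures at times $0$ and $t_0$ is*

$$O\Big(\frac{N^2\delta^{P+4s}}{1/K+v}\Big).$$

*Proof.* Condition on the covariates, and join points at distance less than $2\delta_0$. Different connected components involve disjoint coefficients and are independent. Consider a component with $n$ points.

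*Step 1: effective noise.* Let $r_i\le r_i'$ be the distances from $X_i$ to its first and second nearest neighbours, each capped at $\delta_0$. Put

$$\sigma_i=\max\{K^{-1/2},\ \tau(r_i),\ \tau(r_i')r_i/r_i'\}\lesssim1 .$$

Let $f$ be the joint density of the variables $\nu(X_i)+\bar w_i$ in the component, where $\bar w_i$ is the average target error. We claim that, for multi-indices $\beta$ of order at most $R+2$,

$$\|\partial^\beta f/f\|_{L^4(f)}\lesssim\prod_i\sigma_i^{-\beta_i}. \tag{B.2}$$

There are three ways to raise the $i$th variable by one and leave the others unchanged:

- Shift the standardized Gaussian error by $\sqrt K$.
- Use a bump at a scale in $(r_i/4,r_i/2]$, centred at the grid point nearest $X_i$. It contains no other point, so a coefficient shift of size $O(1/\tau(r_i))$ suffices.
- Use such a bump at a scale in $(r_i'/4,r_i'/2]$. It contains at most one other point, where its affine factor can be made to vanish. A shift of size $O(r_i'/\{r_i\tau(r_i')\})$ suffices.

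Choose the smallest shift for each $i$. Then $\partial^\beta f/f$ is the conditional expectation of the corresponding directional derivative of the coefficient density, divided by that density. Only boundedly many coefficients occur, and the exponent $4R+8$ gives the required fourth moments. This proves (B.2).

*Step 2: the score.* Call $i$ *lone* if $r_i\ge2\delta$. Define

$$U_i=\frac{a^4}{\sigma_i^2}\times\begin{cases}\min(1,a/\sigma_i)^{2R/3}&\text{if $i$ is lone},\\1&\text{otherwise.}\end{cases}$$

We show that the squared Hellinger distance for the component is $O(n^3\sum_iU_i)$. This is trivial if some $\sigma_i<a^2$, so assume otherwise.

Let $g_t(\alpha,y\mid\omega)$ be the density of the hub values $\alpha$ and target averages $y$ given $\omega$, and let $p_t=E_\omega g_t$. The density $g_t$ is a translate of

$$(2\pi)^{-n/2}e^{-|\alpha|^2/2}f\big((y_i-ta^2z_i\alpha_i)_i\big).$$

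By (B.2) and $a^2\le\sigma_i$, derivatives of total order at most $R+2$ satisfy

$$\|\partial_\alpha^{\beta'}\partial_y^\beta g_t/g_t\|_{L^4(g_t)}\lesssim\prod_i\sigma_i^{-\beta_i}. \tag{B.3}$$

Direct differentiation gives

$$\partial_tg_t=\sum_i\big(a^2z_i\partial_{\alpha_i}\partial_{y_i}+ta^4z_i^2\partial_{y_i}^2\big)g_t .$$

Acting on $g_t$, we also have

$$\partial_{\xi_j}=-a\sum_i\psi_j(X_i)\partial_{\alpha_i},\qquad \partial_{\eta_j}=-a\sum_iz_i\psi_j(X_i)\partial_{y_i},\qquad \partial_{\chi_j}=a\,\partial_{\eta_j}.$$

Including the change in the prior,

$$\partial_tp_t=E_\omega\Big[\partial_tg_t+\sum_j\Big\{\frac{F_t}{\pi_t}(\xi_j,\eta_j)\,\partial_{\xi_j}\partial_{\eta_j}+\frac{\tilde F_t}{\varpi_t}(\chi_j)\,\partial_{\chi_j}^2\Big\}g_t\Big]. \tag{B.4}$$

A bump $\psi_j$ containing a lone point contains no other point. Since $\sum_j\psi_j^2=1$, the terms of (B.4) belonging to a lone point $i$ combine into

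$$T_i=\sum_{j:\psi_j(X_i)\ne0}E_\omega\Big[\Big\{\frac{F_t+\pi_t}{\pi_t}\,\partial_{\xi_j}\partial_{\eta_j}+\frac{\tilde F_t+t\varpi_t}{\varpi_t}\,\partial_{\chi_j}^2\Big\}g_t\Big].$$

Jensen's inequality and (B.3) give $\|T_i/p_t\|_{L^4(p_t)}\lesssim a^2/\sigma_i$.

Now expand $\partial_{\xi_j}\partial_{\eta_j}g_t$ in $(\xi_j,\eta_j)$ through degree $R-1$, and $\partial_{\chi_j}^2g_t$ in $\chi_j$ through degree $R-2$. The Taylor polynomials vanish by the two orthogonality relations. Bounding the remainders with (B.3) gives

$$\|T_i/p_t\|_{L^1(p_t)}\lesssim(a^2/\sigma_i)(a/\sigma_i)^R .$$

The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ yields $\|T_i/p_t\|_{L^2(p_t)}\lesssim\sqrt{U_i}$.

By (B.3), the remaining terms of (B.4), divided by $p_t$, have $L^2(p_t)$ norm $O(n\sum_{i\text{ not lone}}a^2/\sigma_i)$. The squared norm of the score $\partial_tp_t/p_t$ is therefore $O(n^3\sum_iU_i)$. Integrating $\partial_t\sqrt{p_t}$ over $t$ proves the claim.

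*Step 3: averaging over the covariates.* We have

$$\sigma_i\gtrsim(K^{-1/2}+\sqrt v)\min(1,r_i/\delta)^{s_+}(r_i'/\delta_0)^{s_+}.$$

For $s\le1$ this follows from the second term of $\tau(r_i)$. For $s>1$ it follows from the first term of $\tau(r_i')r_i/r_i'$. For lone points we also have $\sigma_i\gtrsim a(r_i/\delta)^{s/2}$. Consequently,

$$U_i\lesssim\frac{a^4}{1/K+v}\,\Psi(r_i/\delta)\,(\delta_0/r_i')^{2s_+},\qquad \Psi(r)=\begin{cases}r^{-2s_+}&r<2,\\r^{-sR/3}&r\ge2.\end{cases}$$

Let $n(i)$ be the size of the component containing $i$. Given the positions of any three points including $X_i$, we have $En(i)^3\lesssim1$. Indeed, exploration of the component is dominated by three branching processes with binomial offspring of mean at most $1/2$.

Sum over the possible first and second neighbours of $i$. Since $2s_+<P<sR/3$, the resulting integrals converge, and

$$E\big[n(i)^3\,\Psi(r_i/\delta)(\delta_0/r_i')^{2s_+}\big]\lesssim(\delta/\delta_0)^P+N\delta^P(1+N\delta_0^P)\lesssim N\delta^P .$$

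Squared Hellinger distance is subadditive over independent components, so summing over $i$ proves the lemma. ∎

### The terms $\varepsilon_2$ and $\varepsilon_3$

Take $\delta$ to be a small constant times $\varepsilon_j^{1/(2s)}$, for $j=2$ or $3$. By (A.2), the bound in Lemma B is then as small as desired, while $\Delta\asymp\varepsilon_j$.

It remains to check $\delta\le\delta_0/2$. For $j=3$ this follows from $s<P/2$. For $j=2$ it holds if $\varepsilon_2^{1/(2s)}\le N^{-1/P}$. Otherwise (A.2) gives $\varepsilon_2^2<1/(NK)\le\varepsilon_1^2$, and the first bound already suffices. This completes the proof of Proposition 1. ∎

## Appendix C. Derivation of the barrier for pairwise statistics

Let $\delta_*=\varepsilon_{\rm pair}^{1/(2s)}$, so that $N^2\delta_*^{P+4s}=K^{-1/2}$. The assumptions $\varepsilon_{\rm pair}\ge\varepsilon_1$ and $\varepsilon_{\rm pair}\ge\varepsilon_3$ imply $N\delta_*^P\lesssim1\lesssim N^2\delta_*^P$. Take $\delta=c_2\delta_*$ with $c_2$ small, and define $a$ and $\psi_j$ as before. Set

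$$m_0=a\sum_j\psi_j\xi_j,\qquad m_k=az\sum_j\psi_j\eta_{kj}.$$

Under the null prior, all coefficients are independent and uniform, $b=0$, and $w\sim N(0,I)$.

Under the alternative prior, the $\xi_j$ are again uniform, and we draw independent signs $e_k$. Given these, draw the $\eta_{kj}$ independently so that $(\xi_j,\eta_{kj})\sim\pi_{e_kt_0}$. Set $b_k=e_kt_0a^2z$, and give $w_k$ variance $1-b_k(X)^2$. Then $\Delta\asymp\varepsilon_{\rm pair}$.

Write $E_0,E_1$ for expectations under the two mixtures. Any shared randomization is treated as part of the covariates.

### Reduction to one target

Let $\mathcal L_k$ be the likelihood ratio of the data on the covariates, the hub and target $k$. The covariates and hub have the same law under both mixtures. Under the null mixture, the targets are conditionally independent given them. Thus $\mathcal L_k-1$ is orthogonal to every function of the covariates, the hub and the other targets. It follows that

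$$E_1S-E_0S=E_0\Big[S\sum_k(\mathcal L_k-1)\Big]\le\big\{\operatorname{Var}_0(S)\cdot K\,E_0(\mathcal L_1-1)^2\big\}^{1/2}. \tag{C.1}$$

### The one-target likelihood ratio

Condition on the covariates and join points at distance less than $2\delta$. For a component of size $n$ and signed time $t$, expand the density of the hub and target in Hermite polynomials relative to the standard normal law on $\mathbb R^{2n}$. The generating function of the coefficients is $\Phi_t(ap,aq)$, where

$$\Phi_t(p,q)=\exp\Big(t\sum_iz_ip_iq_i\Big)\prod_j\mathcal M_t\Big(\sum_i\psi_j(X_i)p_i,\ \sum_iz_i\psi_j(X_i)q_i\Big)$$

and $\mathcal M_t$ is the moment generating function of $\pi_t$.

At $a=1$, the density is a mixture of normal densities with bounded coordinate means and covariance eigenvalues in $[1/2,3/2]$. Its ratio to the standard normal density has $L^2$ norm at most $C^n$. By scaling, any part of the expansion with degrees at least $d$ has norm at most $C^na^d$.

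The difference $\Phi_t-\Phi_0$ has three properties:

- It is even in $(p,q)$ jointly, because $\pi_t(-\xi,-\eta)=\pi_t(\xi,\eta)$.
- It vanishes when $p=0$ or $q=0$, because $\pi_t$ has uniform marginals.
- For $n=1$ it vanishes through degree $R$, by (B.1) and $\sum_j\psi_j^2=1$.

Its part that is odd in $q$ therefore starts at degree 2, and its even part starts at degree 4.

Changing the sign of $t$ reflects the target. The null density is invariant under this reflection. By Jensen's inequality it is at least $C^{-n}$ times the standard normal density. Hence the component likelihood ratios for $\pm t_0$ are $1+e\pm o$, where $1,e,o$ are orthogonal under the null and

$$\|o\|^2\le C^na^4,\quad \|e\|^2\le C^na^8\quad(n\ge2),\qquad \|o\|^2+\|e\|^2\le Ca^{2R}\quad(n=1).$$

Multiply over components and average over the sign. Only terms with an even number of factors $o$ remain, and these terms are orthogonal.

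To average over the covariates, bound the event that specified disjoint index sets are components by the event that each set is connected. The latter events are independent. By counting spanning trees, a given $n$-set is connected with probability at most $n^{n-2}\{L(4\delta)^P\}^{n-1}$. Since $N\delta^P$ is small, the sums over $n$ converge geometrically, and

$$E_0(\mathcal L_1-1)^2\le e^{\mathcal E}\cosh\mathcal O-1,$$

$$\mathcal E\lesssim N^2\delta^Pa^8+Na^{2R},\qquad \mathcal O\lesssim N^2\delta^Pa^4+Na^{2R}.$$

Our choice of $R$ gives $Na^{2R}\lesssim a^8$. Therefore

$$K\,E_0(\mathcal L_1-1)^2\lesssim Ka^8(N^2\delta_*^P)^2\lesssim c_2^{8s}. \tag{C.2}$$

### From mixture variance to null variance

Group the null coefficients as $\omega_j=(\xi_j,\eta_{1j},\dots,\eta_{Kj})$. Given the covariates, $E_0(S\mid X_{1:N},\omega)$ depends on $\omega_j$ only if the support of $\psi_j$ contains a design point. That event has probability at most $NL(2\delta)^P\le1/2$.

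Take the Hoeffding decomposition of this conditional expectation in the independent variables $\omega_j$. Each nonconstant component vanishes except on a covariate event of probability at most $1/2$. Averaging over the covariates and applying Cauchy–Schwarz to each component gives

$$\operatorname{Var}_0\{E_0(S\mid\omega)\}\le\tfrac12\operatorname{Var}_0(S).$$

Hence $\operatorname{Var}_0(S)\le2\sup_{H_0}\operatorname{Var}(S)$. The left side of the inequality in Proposition 2 is at most $E_1S-E_0S$. Combining (C.1) and (C.2), with $c_2$ small enough, proves the proposition. ∎
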